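\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\title{\textbf{The Private Evidence Paradox}\\[0.35em]
\large How a Split Prize Can Keep Two Searchers from Using What They Know}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two searchers who share a posterior and split a prize attain, in every
equilibrium, at least two thirds of a planner's discovery probability. We ask
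what remains when the evidence must first be elicited. Clues are private and
unverifiable, a trusted mediator may run any communication protocol,
recommendations are not binding, and there are no side payments. No positive
guarantee remains. For every $\varepsilon>0$ there is a finite two-searcher
environment in which the clues jointly identify the target with probability at
least $1-\varepsilon$, while every equilibrium of every protocol finds it with
probability at most $\varepsilon$. Such environments exist whenever a joint
discovery pays each finder a fixed fraction $s\in(0,1)$ of the solo prize. They
have many boxes, allow arbitrarily correlated clues, and come from a minimax
argument.

The sole-rescue rule, which pays nothing for a joint discovery, escapes the
collapse. With $N$ searchers, of whom at most $m\ge1$ hold private evidence, it
admits an equilibrium attaining the fraction $(N-m+1)/N$ of the planner's value.
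This guarantee is the best possible among anonymous rules that pay only finders
and pay a lone finder the most. For two informed searchers, sole rescue is the
only such rule that stays within the solo prize and has a positive guarantee.
Finally, in the equal-split environments above, adding a third searcher who
knows nothing raises attainable discovery to at least $1-10\varepsilon$ when
$\varepsilon\le1/30$.
\end{abstract}

\section{Introduction}

Two rivals may know, between them, where a target lies, and yet have no credible
way to use that knowledge. A searcher's report affects where the other one
looks, so it can be used to steer a competitor away. A liar may also be able to
correct the advice that comes back, because only the liar knows what was false.

\citet{Nakajima2026a} separates the value of pooled evidence from the loss
caused by allocating search badly, and advises organizations to pool what they
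know and then spread their attempts. The incentive results there begin after
pooling. With a common posterior, equal sharing of the prize loses at most a
factor $2-1/N$ against the planner, a bound due to \citet{Gairing2009}, and
under sole rescue every pure equilibrium is first-best. Mechanism design with a
privately held posterior is left open. We take up that problem: can competing
searchers be induced to supply the evidence?

A small example gives grounds for optimism. Place the target uniformly on an
$n\times n$ grid, $n\ge2$. One searcher sees its row and the other its column.
Without communication, discovery is at most $2/n$. Now let a mediator collect
both reports and toss a coin. The winner is sent to the reported cell. The loser
is sent to a uniformly random other cell of the loser's own reported line.
Neither learns who won. No report allows a searcher to hit the target with
probability above $1/2$, and an honest, obedient searcher hits it alone with
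exactly that probability. Honesty is an equilibrium, and discovery is one. It is
tempting to expect that some mixture of lotteries and decoys always recovers a
constant fraction of the planner's value.

The paper establishes three results.

First, that expectation is false. With two searchers and an equally split prize,
pooled accuracy can be arbitrarily close to one while discovery in the
\emph{best} equilibrium of the \emph{best} protocol is arbitrarily close to zero
(Theorem~\ref{thm:collapse}). The theorem holds for every rule that pays each
joint finder a fraction $s\in(0,1)$ of the solo prize. It is a worst-case
statement over finite environments with arbitrarily correlated clues.

Second, we find the best guarantee that a choice of reward can offer. Among
anonymous rules that pay only finders and pay a lone finder the most, sole
rescue is worst-case optimal for every number $N$ of searchers and every number
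$m$ of informed searchers. Its guarantee is exactly $(N-m+1)/N$
(Theorem~\ref{thm:frontier}).

Third, the equal-split collapse can be undone without adding information. One
additional searcher with no clue restores nearly certain discovery in some
equilibrium (Proposition~\ref{prop:third}).

Several tools are borrowed. The equilibrium concept is that of
\citet{Myerson1982} and \citet{Forges1986}. Weighting deviations and applying
duality follows \citet{HartSchmeidler1989}, \citet{NauMcCardle1990}, and
\citet{Myerson1997}. Lying about an input and then correcting the output is the
reversibility attack of \citet{ShohamTennenholtz2005}. The main contribution is
Theorem~\ref{thm:collapse}, whose proof builds one family of deviations that
defeats all protocols at once. The other results have short proofs and mark the
boundary of the collapse. Section~\ref{sec:lineage} reviews the closest work.

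\section{The private-evidence benchmark}
\label{sec:model}

There are $N\ge2$ risk-neutral searchers and a set $\Omega$ of $M\ge N$ boxes.
One box $\theta$ is the target. Searcher $i$ observes a clue $X_i$ from a finite
set. An \emph{environment} is a commonly known joint law $w$ of
$(X_1,\ldots,X_N,\theta)$. After any communication, the searchers simultaneously
open one box each. Discovery $G$ is the probability that someone opens $\theta$.

As in \citet{Nakajima2026a}, the frontier for information $\F$ and action budget
$L$ is
\[
V_L(\F)=\E\Bigl[\max_{|S|\le L}\Prob(\theta\in S\mid\F)\Bigr].
\]
We write $V_L$ when $\F$ is generated by all the clues. Thus $V_1$ is the
accuracy of the best pooled guess and $V_N$ is the planner's value.

\paragraph{Rewards.}
A \emph{reward rule} is a vector $r=(r_1,\ldots,r_N)$ with $r_1=1$ and
$0\le r_j\le1$. If exactly $j$ searchers open the target, each of them receives
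$r_j$. Everyone else receives zero. Equal sharing is $r_j=1/j$. Sole rescue is
$r_j=0$ for $j\ge2$. Let $u_i(a,b)$ be searcher $i$'s reward at action profile
$a$ when the target is $b$.

\paragraph{Protocols.}
A \emph{protocol} $\mu$ maps each profile of reported clues to a distribution on
$\Omega^N$. The mediator draws a profile $a$ and privately recommends $a_i$ to
searcher $i$.

\begin{definition}[Incentive compatibility]
A protocol is \emph{incentive compatible} if, for every searcher $i$, clue
$x_i$, report $x_i'$, and map $\tau:\Omega\to\Omega$,
\begin{equation}
\sum_{x_{-i},\,b}w(x,b)\Bigl(\E_{\mu(x)}\,u_i(a,b)
-\E_{\mu(x_i',x_{-i})}\,u_i\bigl((\tau a_i,a_{-i}),b\bigr)\Bigr)\ge0 .
\label{eq:ic}
\end{equation}
Let $G^*$ be the largest discovery probability of an incentive-compatible
protocol.
\end{definition}

These protocols are the communication equilibria of the game. By the revelation
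principle \citep{Myerson1982,Forges1986}, every Bayes--Nash equilibrium outcome
of any extension of the game by costless communication before the search is the
outcome of such a protocol. An upper bound on $G^*$ therefore covers any number
of rounds, public or private messages, and any mediator with no evidence of its
own. Incentive-compatible protocols exist, since the mediator can reproduce an
equilibrium without communication.

\section{The collapse of equal sharing}
\label{sec:collapse}

\begin{theorem}[Private Evidence Paradox]
\label{thm:collapse}
Let $N=2$ and $r_2=s\in(0,1)$. For every $\varepsilon\in(0,1)$ there is a finite
environment with
\[
V_1\ge1-\varepsilon
\qquad\text{and}\qquad
G^*\le\varepsilon .
\]
It has at most $\exp(C_s\varepsilon^{-9})$ boxes, where $C_s$ depends only on
$s$.
\end{theorem}

Equal sharing is the case $s=1/2$. The proof specifies the deviations first and
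chooses the prior last. Throughout this section and
Appendix~\ref{app:score}, put $\gamma=1-s$. Constants in $O(\cdot)$ depend only
on $s$.

\subsection{Clues that carry their own deviations}

Fix an integer $q\ge2$ and set
\[
K=q^8,\qquad n=K^4,\qquad M=n^{K+1}+1 .
\]
Single out one box $h\in\Omega$. A \emph{step} is a pair $(\lambda,\tau)$
consisting of a weight $\lambda\in\{q,q^4,q^8,q^{12}\}$ and an arbitrary map
$\tau:\Omega\to\Omega$. Each searcher's clue set is the set of all words of at
most $K+1$ steps, including the empty word $\varnothing$. We write $x$ for the
clue of searcher~1 (she) and $y$ for that of searcher~2 (he). The \emph{parent}
$x^-$ of a nonempty word is the word with its last step removed.

The last step $(\lambda,\tau)$ of a clue describes a deviation: report the
parent, and apply $\tau$ to the recommendation. If $\tau$ is constant, we also
use a second deviation: report truthfully, and open the constant box regardless.

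\subsection{Scoring a protocol}

Write $\Prob_{x,y}$ and $\E_{x,y}$ for probability and expectation over
$(a_1,a_2)\sim\mu(x,y)$. When the target is $b$, the reward for opening $a$
against a rival at $a'$ is
\[
\rho_b(a,a')=\1\{a=b\}\bigl(1-\gamma\1\{a'=b\}\bigr).
\]
If $x$ ends in $(\lambda,\tau)$, the amounts that searcher~1 loses from the two
deviations are
\begin{align*}
A(x,y;b)&=\E_{x,y}\,\rho_b(a_1,a_2)-\E_{x^-,y}\,\rho_b(\tau a_1,a_2),\\
B(x,y;b)&=\E_{x,y}\,\rho_b(a_1,a_2)-\E_{x,y}\,\rho_b(\tau a_1,a_2).
\end{align*}
Define
\begin{equation}
\Delta_1(x,y;b)=
\begin{cases}
0, & x=\varnothing,\\
\lambda A(x,y;b), & \tau\text{ not constant},\\
\lambda\bigl(\tfrac{s}{\gamma}A(x,y;b)+\tfrac1sB(x,y;b)\bigr),
   & \tau\text{ constant}.
\end{cases}
\label{eq:delta}
\end{equation}
Define $\Delta_2(x,y;b)$ in the same way from the last step of $y$, with the
searchers' roles exchanged. The \emph{score} of $\mu$ at $(x,y;b)$ is
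\begin{equation}
\Psi_\mu(x,y;b)=\Prob_{x,y}\bigl(b\in\{a_1,a_2\}\bigr)
+\Delta_1(x,y;b)+\Delta_2(x,y;b).
\label{eq:score}
\end{equation}
For any prior $w$, each sum $\sum w\Delta_i$ is a nonnegative combination of
left sides of \eqref{eq:ic}. Hence
\begin{equation}
G(\mu)\le\sum_{x,y,b}w(x,y,b)\,\Psi_\mu(x,y;b)
\qquad\text{if $\mu$ is incentive compatible under $w$.}
\label{eq:weak-duality}
\end{equation}

We next restrict where the target may lie. Let $Z(x)$ consist of $h$, together
with the range of the last map of $x$ if $x$ is nonempty and that range has at
most two elements. Thus $1\le|Z(x)|\le3$. If the first map of $y$ is constant
with value $\kappa$, and $x$ has maps $\tau_1,\ldots,\tau_k$, define the
\emph{pooled answer}
\[
f(x,y)=\tau_k\circ\cdots\circ\tau_1(\kappa).
\]
For all other $y$ put $f(x,y)=h$. Call a triple $(x,y;b)$ \emph{admissible} if
\[
b\in Z(x)\cup Z(y)\cup\{f(x,y)\}.
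\]
An admissible target is either the pooled answer or one of a few boxes that a
searcher can name alone.

\begin{proposition}[Every protocol has a low score]
\label{prop:score}
There is a constant $c_s$ such that every protocol $\mu$, incentive compatible
or not, satisfies $\Psi_\mu(x,y;b)\le c_s/q$ at some admissible triple.
\end{proposition}

The proof is in Appendix~\ref{app:score}. In outline, suppose all admissible
scores are nonnegative. We choose a chain of clues $x_1,\ldots,x_K$ for
searcher~1, each the parent of the next, and one clue $y_0$ for searcher~2. The
pooled answers $f_k=f(x_k,y_0)$ are distinct. Searcher~1 is rarely sent to
$f_k$, because her recommendation can barely depend on whether her rival reports
$y_0$ or $\varnothing$. Searcher~2 is limited in a different way. If he is sent
to $f_j$ with some probability when she reports $x_j$, he must still be sent
there, with comparable probability, at her next $q^2$ clues. Otherwise she could
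use her report to move him off the box $h$ when he holds a clue that imitates
$y_0$. These obsolete recommendations compete for his single action, so on
average they are all small. Neither searcher is sent to the current answer often
enough to keep its score high.

\subsection{From scores to an environment}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
The protocols form a compact convex set, each score is affine in $\mu$, and
there are finitely many admissible triples. By Proposition~\ref{prop:score} and
the minimax theorem, some probability distribution $w$ on admissible triples
satisfies
\[
\sum w\,\Psi_\mu\le c_s/q\qquad\text{for every protocol }\mu .
\]
Take $w$ as the environment. Then \eqref{eq:weak-duality} gives $G^*\le c_s/q$.
The bound is unchanged if clues of probability zero are deleted. An
incentive-compatible protocol on the remaining clues extends to all words by
treating each deleted report as a fixed remaining one, and the extension
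satisfies \eqref{eq:ic}.

It remains to bound $V_1$. Fix any incentive-compatible protocol. Searcher $i$'s
expected reward is at most the discovery probability, hence at most $c_s/q$. By
opening a uniformly random box of $Z(X_i)$, the searcher would earn at least
$\frac s3\Prob(\theta\in Z(X_i))$. Therefore
$\Prob(\theta\in Z(X_i))\le3c_s/(sq)$. Since $w$ is supported on admissible
triples,
\[
V_1\ge\Prob\bigl(\theta=f(X_1,X_2)\bigr)\ge1-\frac{6c_s}{sq}.
\]
Take $q=\max\{2,\lceil6c_s/(s\varepsilon)\rceil\}$. The size bound follows from
$\log M=O(q^8\log q)$.
\end{proof}

\begin{remark}[The collapse is not knife-edge]
\label{rem:robust}
Both $V_1$ and $\max_\mu\sum w\Psi_\mu$ are continuous in $w$, and
\eqref{eq:weak-duality} holds for every prior. With $2\varepsilon$ in place of
$\varepsilon$, the conclusion therefore holds on an open set of priors,
including priors with full support. It also survives a little slack in
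incentives. If no deviation multiplies any clue's expected reward by more than
$1+\delta$, the same summation gives $G\le c_s/q+O(\delta q^{12})\,G$. Hence
$G\le2c_s/q$ when $\delta$ is a sufficiently small multiple of $q^{-12}$.
\end{remark}

\section{What sole rescue recovers}
\label{sec:rescue}

Under sole rescue, an occupied box is worthless to a newcomer. A searcher whose
box is already fixed can then pass evidence on at no cost.

Let $\F_j$ be generated by $X_1,\ldots,X_j$. The \emph{relay} protocol assigns
boxes in the order $1,\ldots,N$. Searcher $j$ receives the box $a_j$ that is
most likely given reports $1,\ldots,j$, among the boxes not yet assigned. Ties
and reports of probability zero are resolved by a fixed rule.

\begin{proposition}[The relay]
\label{prop:relay}
Under sole rescue the relay is incentive compatible in every environment, and
\[
G\ge V_{N-j+1}(\F_j)\qquad(j=1,\ldots,N).
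\]
\end{proposition}

\begin{proof}
A deviation by searcher $j$ leaves $a_1,\ldots,a_{j-1}$ unchanged, and the box
it opens is a function of $X_1,\ldots,X_j$. Given $\F_j$, it earns at most the
largest posterior mass outside $\{a_1,\ldots,a_{j-1}\}$. Honest obedience earns
exactly this amount, because later searchers avoid $a_j$.

Let $T_j$ consist of $a_1,\ldots,a_j$ and the $N-j$ other boxes that are most
likely given $\F_j$. This set maximizes $\Prob(\theta\in T\mid\F_j)$ over
$N$-box sets $T$ containing $a_1,\ldots,a_{j-1}$. Hence
$\Prob(\theta\in T_j)\ge V_{N-j+1}(\F_j)$. The set $T_j$ is also feasible in the
maximization at stage $j+1$, so $\Prob(\theta\in T_j)$ is nondecreasing in $j$.
Finally, $T_N$ is the searched set.
\end{proof}

For example, with conditionally independent, identically distributed clues,
$2N-1$ searchers in a relay do at least as well as a planner who commands $N$
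searchers and sees their clues. In the independent sixteen-box benchmark of
\citet{Nakajima2026a}, no extra searchers are needed. By induction, every box
named by the first $j$ clues has been assigned after stage $j$. The relay
therefore ends with a top-eight set and attains the planner's value $0.8594$.

Call a searcher \emph{informed} if the searcher's clue is not constant. For
$1\le m\le N$, define the \emph{guarantee} of a reward rule by
\[
\Gamma_r(N,m)=\inf\frac{G^*}{V_N},
\]
where the infimum is over environments with at most $m$ informed searchers.

\begin{theorem}[Exact optimal guarantee]
\label{thm:frontier}
Every reward rule of Section~\ref{sec:model} satisfies
\[
\Gamma_r(N,m)\le\frac{N-m+1}{N},
\]
and sole rescue attains equality.
\end{theorem}

\begin{proof}
For sole rescue, put the informed searchers first in the relay.
Proposition~\ref{prop:relay} gives
$G^*\ge V_{N-m+1}\ge\frac{N-m+1}{N}V_N$.

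For the upper bound, let the target be
$(U_1,\ldots,U_m,J)\in\{1,\ldots,d\}^m\times\{1,\ldots,N\}$, with independent
coordinates. Each $U_i$ is uniform and is the clue of searcher $i$. The last
coordinate equals $1$ with probability $p_1$ and each other value with
probability $p_2<p_1$. Call the first $m$ coordinates of a box its
\emph{block}. The planner covers the true block, so $V_N=1$.

Fix an incentive-compatible protocol. Let $\beta_i$ be the probability that
searcher $i$ is sent to the true block. Let $\beta_i'$ be the probability of
being sent there with last coordinate different from $1$. The searcher's
expected reward is at most $p_1\beta_i-(p_1-p_2)\beta_i'$.

An informed searcher $i$ can report an independent uniform value, and then
replace the $i$th coordinate of the recommended box by $U_i$ and the last
coordinate by $1$. The reports have the same law as before, so this box lies in
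the true block with probability at least $\beta_i$. The reports and
recommendations are now independent of $U_i$. Given them, some other searcher is
in the true block with probability at most $N/d$. The deviation thus earns at
least $p_1\beta_i(1-N/d)$, and so $\beta_i'\le N/(d(p_1-p_2))$ for $i\le m$.
Therefore
\[
G\le p_1+p_2\sum_{i=1}^N\beta_i'
\le p_1+(N-m)p_2+\frac{mN}{d(p_1-p_2)} .
\]
Let $d\to\infty$ and then $p_1\downarrow1/N$.
\end{proof}

In the worst case, each informed searcher after the first costs one action from
the planner's portfolio. Together, the two theorems settle the two-searcher
problem for every reward rule.

\begin{corollary}[Two-searcher classification]
For $N=2$ and $r_2=s\in[0,1]$,
\[
\Gamma_r(2,2)=
\begin{cases}
1/2, & s\in\{0,1\},\\
0, & 0<s<1 .
\end{cases}
\]
Among rules whose total payout never exceeds one, only sole rescue has a
positive guarantee.
\end{corollary}

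\begin{proof}
Theorems~\ref{thm:collapse} and~\ref{thm:frontier} give everything except the
lower bound at $s=1$. There each searcher cares only about hitting the target.
Recommending the pooled mode to both is incentive compatible and yields
$V_1\ge V_2/2$. The payout restriction is $s\le1/2$.
\end{proof}

\section{The value of an uninformed searcher}

In Theorem~\ref{thm:collapse}, each possible recipient of the pooled answer has
private information with which to exploit it. A searcher without a clue does
not, and this is enough to restore discovery.

\begin{proposition}[A third searcher]
\label{prop:third}
Under equal sharing, suppose a two-searcher environment has
$V_1\ge1-\varepsilon$ and $G^*\le\varepsilon$, where $\varepsilon\le1/30$. After
an uninformed third searcher is added, $G^*\ge1-10\varepsilon$.
\end{proposition}

\begin{proof}
The two-searcher game without communication has the exact potential
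$\Prob(a_1=\theta)+\Prob(a_2=\theta)-\frac12\Prob(a_1=a_2=\theta)$. A maximizer
is a pure equilibrium $(d_1(X_1),d_2(X_2))$. Its discovery is at most
$\varepsilon$. Every box has prior probability at most $2\varepsilon$, since
searcher~1 could earn half of that probability by always opening it.

Let $F$ be the pooled mode, and put
\[
\pi_b=\Prob(F=b),\qquad e_b=\Prob\bigl(\theta=F=b\notin\{d_1,d_2\}\bigr).
\]
Then $\sum_b(\pi_b-e_b)\le2\varepsilon$. Call $b$ \emph{reliable} if
$e_b\ge\frac34\pi_b$. The other boxes have total $\pi$-mass at most
$8\varepsilon$, so the reliable boxes have total $e$-mass at least
$1-10\varepsilon$.

Recommend $d_1$ and $d_2$ to the informed searchers. Send searcher~3 to $F$ if
$F$ is reliable and lies outside $\{d_1,d_2\}$. Otherwise send searcher~3 to a
reliable box $b\notin\{d_1,d_2\}$ drawn with probability proportional to $e_b$.
This second case has probability at most $10\varepsilon$, and its normalizing
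constant is at least $1-14\varepsilon$. A reliable box $b$ is therefore
recommended to searcher~3 with probability at most
\[
\Bigl(\frac43+\frac{10\varepsilon}{1-14\varepsilon}\Bigr)e_b\le2e_b .
\]
It is both recommended and correct with probability at least $e_b$. Each
recommendation is thus correct with probability at least $1/2$ and is never
shared, so searcher~3 obeys.

An honest, obedient informed searcher never meets searcher~3 and earns the old
equilibrium payoff. A deviation reveals nothing and does not move the other
informed searcher, so it earns no more than it did in the two-searcher game. The
protocol is incentive compatible, and searcher~3 alone succeeds with probability
at least $1-10\varepsilon$.
\end{proof}

\section{Formal lineage}
\label{sec:lineage}

\paragraph{Competitive search.}
The boxes, the frontier $V_L$, and the sole-rescue rule are taken from
\citet{Nakajima2026a}. The sequel \citep{Nakajima2026b} compares private and
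shared clues, with the sharing regime given. \citet{ColletKorman2018} show that
paying nothing for collisions optimizes coverage in symmetric equilibrium when
site values are commonly known. \citet{BavlyEtAl2022} give conditions for an
efficient equilibrium among privately informed searchers who do not communicate.
The closest question is that of \citet{ChenEtAl2015}, who elicit information
from competing treasure hunters without money. Their contracts confine each
participant to assigned locations. Here a searcher may both lie and search
elsewhere, and the proof of Theorem~\ref{thm:collapse} relies on that
combination.

\paragraph{Mediation among competitors.}
\citet{BranzeiEtAl2018} and \citet{GradwohlTennenholtz2020} design schemes for
sharing data with rivals. \citet{AzarEtAl2016} use the order in which results
are delivered as an incentive to collaborate, an idea related to the relay.
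\citet{DaiMerotto2026} characterize when mediation can be informative in
symmetric linear-quadratic games with strategic complements and independent
private values. \citet{Fujii2025} bounds prices of anarchy and stability for
mediated equilibria of general Bayesian games with submodular welfare.
Theorem~\ref{thm:collapse} keeps two players and one common-value payoff rule
fixed, varies only the set of boxes and the information structure, and loses
almost the entire value of the pooled evidence.

\section{Organizational implications}

\paragraph{Credit.}
The reward for a duplicated discovery affects which evidence can be collected,
as well as how effort is spread. With two informed searchers, a rule that merely
approximates sole rescue does not inherit any part of its worst-case guarantee.

\paragraph{Roles.}
When rival laboratories or separately rewarded software agents hold the
evidence, a better coordinator may not be enough.
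Proposition~\ref{prop:third} points to another instrument: give the pooled
recommendation to a party with no private leads, and keep that party away from
the contributors' own choices.

\section{Limitations and extensions}

Theorem~\ref{thm:collapse} is an existence result. Its prior solves a large
linear program, its clue sets are much larger than its set of boxes, and its
clues need not be conditionally independent. It rules out a general guarantee
and does not say that typical environments collapse.

The slack allowed in Remark~\ref{rem:robust} cannot be raised to an additive
slack of order $\varepsilon$. Suppose searcher~1 is told the pooled mode and
searcher~2 is sent to a fixed box. In the environment of
Theorem~\ref{thm:collapse}, no unaided guess is correct with probability above
$\varepsilon/s$. Neither searcher can then gain more than $O(\varepsilon)$ ex
ante by deviating, and discovery is at least $1-\varepsilon$.

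The positive results concern the best equilibrium. Uninformative equilibria
remain, and some truthful reports are only weakly optimal. Verifiable evidence,
binding assignments, and payments to searchers who miss the target lie outside
the model.

Three questions remain open. We do not know whether equal sharing has a positive
guarantee for a fixed number $N\ge3$ of searchers who are all informed. We do
not know whether the collapse occurs with conditionally independent clues. And
we do not know how fast the two-searcher ratio $V_1/G^*$ can grow with $M$; the
proof gives a lower bound of order $(\log M)^{1/9}$.

\section{Conclusion}

With a common posterior, two searchers who split a prize keep at least two
thirds of the planner's discovery. With private, unverifiable evidence they may
keep almost none of it, whatever protocol they use. Sole rescue avoids the
collapse and gives the best worst-case guarantee among the reward rules studied
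here. Whether evidence can be pooled depends on how discovery is rewarded.

\appendix

\section{Proof of the score bound}
\label{app:score}

Fix a protocol $\mu$ and let $\eta$ be its least score over admissible triples.
We show that $\eta=O(1/q)$. We may assume $\eta\ge0$, so that
\begin{equation}
\Psi_\mu(x,y;b)\ge0\qquad\text{at every admissible triple.}
\label{eq:nonneg}
\end{equation}
The lemmas below concern this $\mu$. They use \eqref{eq:nonneg} and do not
assume incentive compatibility.

Let $\lambda(x)$ be the weight of the last step of $x$, with
$\lambda(\varnothing)=0$. Then $|\Delta_1|=O(\lambda(x))$ and
$|\Delta_2|=O(\lambda(y))$. Write $x+(\lambda,\tau)$ for $x$ with a step
appended, and denote a constant map by its value. Note that $M-2\ge q^{12}$.

\subsection{Two restrictions on recommendations}

The first lemma says that a clue ending in a heavily weighted constant step has
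almost the same effect on the rival's recommendation as its parent.

\begin{lemma}[Constant steps]
\label{lem:constant}
Let $x$ have length at most $K$, and let $y$ end in a constant step of weight
$\lambda$. For every $Q\subseteq\Omega$,
\[
\bigl|\Prob_{x,y}(a_1\in Q)-\Prob_{x,y^-}(a_1\in Q)\bigr|
=O\Bigl(\frac{1+\lambda(y^-)}{\lambda}\Bigr).
\]
The same holds with the searchers exchanged.
\end{lemma}

\begin{proof}
Assume $Q\ne\emptyset,\Omega$. Let $o$ be the constant value, and choose
$z\ne o$ with $\Prob_{x,y^-}(a_2=z)\le1/(M-1)$. Let $\tau$ send $Q$ to $o$ and
its complement to $z$. Put $\hat x=x+(\lambda,\tau)$. Both $o$ and $z$ belong to
$Z(\hat x)$.

At $(\hat x,y^-;z)$, inequality \eqref{eq:nonneg} gives
\[
0\le1+\lambda\Bigl[\Prob_{\hat x,y^-}(a_1=z)-\Prob_{x,y^-}(a_1\notin Q)
+\frac1{M-1}\Bigr]+O(\lambda(y^-)).
\]
The events $a_1=o$ and $a_1=z$ are disjoint, so
\begin{equation}
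\Prob_{\hat x,y^-}(a_1=o)\le\Prob_{x,y^-}(a_1\in Q)
+O\Bigl(\frac{1+\lambda(y^-)}{\lambda}\Bigr).
\label{eq:probe}
\end{equation}

Now consider $(\hat x,y;o)$. The terms of $(\Delta_1+\Delta_2)/\lambda$ that are
evaluated under $\mu(\hat x,y)$ add up to the expectation of
\[
\rho_o(a_1,a_2)+\frac s\gamma\,\rho_o(a_2,a_1)
+\frac1s\bigl[\rho_o(a_2,a_1)-\rho_o(o,a_1)\bigr].
\]
This expression equals $s+s^2/\gamma=s/\gamma$ if both searchers are at $o$. It
equals $s/\gamma$ if only searcher~2 is there, $0$ if only searcher~1 is there,
and $-1/s$ if neither is. So it is at most $s/\gamma$. The two remaining terms
are subtracted, and they satisfy
\begin{align*}
\E_{x,y}\,\rho_o(\tau a_1,a_2)&\ge s\,\Prob_{x,y}(a_1\in Q),\\
\frac s\gamma\,\E_{\hat x,y^-}\,\rho_o(o,a_1)
&=\frac s\gamma-s\,\Prob_{\hat x,y^-}(a_1=o).
\end{align*}
Hence \eqref{eq:nonneg} gives
\[
0\le1+\lambda s\bigl[\Prob_{\hat x,y^-}(a_1=o)-\Prob_{x,y}(a_1\in Q)\bigr].
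\]
With \eqref{eq:probe}, this proves one direction. The other follows by replacing
$Q$ with its complement. Only boxes in $Z(\hat x)$ were used, so the argument
also applies with the searchers exchanged.
\end{proof}

The second lemma says that searcher~2's recommendation has almost the law that
his deviation would produce. Its force is that it holds even when searcher~1's
deviation carries a much larger weight.

\begin{lemma}[Transport]
\label{lem:transport}
Let $x$ have length at most $K$, with $\lambda(x)\le q^8$. Let $y$ have length
two, with $\lambda(y^-)=q$ and last step $(q^4,\sigma)$, where $\sigma$ takes
exactly two values. For every box $b$,
\[
\Prob_{x,y}(a_2=b)=\Prob_{x,y^-}(\sigma a_2=b)+O(q^{-4}).
\]
\end{lemma}

\begin{proof}
Choose $o$ outside the range of $\sigma$ with
\begin{equation}
\Prob_{x,y}(a_2=o)+\Prob_{x,y^-}(a_2=o)\le\frac2{M-2},
\label{eq:fresh}
\end{equation}
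and put $e=x+(q^{12},o)$. Apply Lemma~\ref{lem:constant} with the searchers
exchanged. For $y'\in\{y,y^-\}$ and every $Q\subseteq\Omega$,
\begin{equation}
\Prob_{e,y'}(a_2\in Q)=\Prob_{x,y'}(a_2\in Q)+O(q^{-4}).
\label{eq:copy}
\end{equation}

At $(e,y^-;o)$ we have $A\le\gamma\,\Prob_{x,y^-}(a_2=o)=O(1/M)$ and
$B\le-s\,\Prob_{e,y^-}(a_1\ne o)$. Thus \eqref{eq:nonneg} gives
$0\le O(q)-q^{12}\,\Prob_{e,y^-}(a_1\ne o)$, and in particular
\begin{equation}
\Prob_{e,y^-}(a_1\ne o)=O(q^{-4}).
\label{eq:parked}
\end{equation}

Let $b$ be in the range of $\sigma$, so that $b\in Z(y)$. We use
\[
\Psi_\mu(e,y;b)+\tfrac1s\Psi_\mu(e,y;o)\ge0 .
\]
Against any rival action, the payoff $\rho_b+\rho_o/s$ is maximized by opening
$o$, which yields $1$ or $1/s$. Searcher~1's two $B$-terms therefore combine to
at most zero. Her two $A$-terms combine to at most
$\frac\gamma s\Prob_{x,y}(a_2=o)=O(1/M)$. Her total contribution is thus at most
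$O(1)$, and so is that of the coverage terms. Searcher~2's contribution is at
most
\[
q^4\Bigl[\Prob_{e,y}(a_2=b)+\tfrac1s\Prob_{e,y}(a_2=o)
-\Prob_{e,y^-}(\sigma a_2=b)+\Prob_{e,y^-}(a_1\ne o)\Bigr].
\]
Dividing by $q^4$ and using \eqref{eq:fresh}--\eqref{eq:parked} gives
\[
\Prob_{x,y}(a_2=b)\ge\Prob_{x,y^-}(\sigma a_2=b)-O(q^{-4}).
\]
The probabilities on the right sum to one over the two values of $\sigma$. Both
inequalities are therefore equalities up to $O(q^{-4})$, and the remaining boxes
have total probability $O(q^{-4})$.
\end{proof}

\subsection{A chain the protocol does not anticipate}

A \emph{chain} consists of boxes $f_0,\ldots,f_K\ne h$ and maps
$\tau_1,\ldots,\tau_K$ with $\tau_k(h)=h$ and $\tau_k(f_{k-1})=f_k$. These maps
are not constant. Put $R_k=\{b:\tau_k(b)\ne h\}$. Let $\sigma_j$ fix $f_j$ and
send every other box to $h$. Define the clues
\begin{align*}
x_0&=\varnothing, & x_k&=x_{k-1}+(q^8,\tau_k) &&(1\le k\le K),\\
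y_0&=\varnothing+(q,f_0), & y_j&=y_0+(q^4,\sigma_j) &&(1\le j\le K).
\end{align*}
Then $f(x_k,y_j)=f_k$ for all $j,k\ge0$. The triples $(x_k,y_j;f_k)$ and
$(x_k,y_j;h)$ are therefore admissible.

\begin{lemma}[Choice of the chain]
\label{lem:chain}
There is a chain with distinct $f_0,\ldots,f_K$ such that, for all
$1\le j\le k\le K$, each of the following is at most $2K^{-2}$:
\[
\text{\rm(a)}\ \Prob_{x_k,\varnothing}(a_1=f_k),\qquad
\text{\rm(b)}\ \Prob_{x_{k-1},y_0}(a_2=f_k),\qquad
\text{\rm(c)}\ \Prob_{x_{k-1},y_j}\bigl(a_1\in R_k\setminus\{f_{k-1}\}\bigr).
\]
\end{lemma}

\begin{proof}
Draw the chain at random. Let $S_0=\Omega\setminus\{h\}$ and draw $f_0$
uniformly from $S_0$. At stage $k$, draw $R_k$ uniformly among the subsets of
$S_{k-1}$ that have size $|S_{k-1}|/n$ and contain $f_{k-1}$. On $R_k$, let
$\tau_k$ be a uniformly random injection into $S_0$. Off $R_k$, let it equal
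$h$. Put $S_k=\tau_k(R_k)$ and $f_k=\tau_k(f_{k-1})$. Then
$|S_k|=n^{K+1-k}\ge n$.

Given $\tau_1,\ldots,\tau_k$, the box $f_k$ is uniform on $S_k$. Indeed, if
$f_{k-1}$ is uniform on $S_{k-1}$ given the earlier maps, then it is uniform on
$R_k$ once $R_k$ is also given, and the injection reveals nothing more about it.
Hence (a) has expectation at most $1/n$.

The box $f_k$ is uniform on $S_0$ and independent of
$(f_0,\tau_1,\ldots,\tau_{k-1},R_k)$. Hence (b) has expectation at most $1/n$,
and so does the indicator of $f_k=f_i$ for each $i<k$.

Finally, condition on $(f_0,\tau_1,\ldots,\tau_{k-1},f_k)$. This fixes
$x_{k-1}$, $f_{k-1}$, and $y_j$ for $j\le k$. By the independence just noted,
$R_k$ retains the law from which it was drawn. Each box other than $f_{k-1}$
belongs to it with probability at most $1/n$. Hence (c) has expectation at most
$1/n$.

There are $K^2+3K\le2K^2$ probabilities and indicators in all. For some
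realization their sum is at most $2K^2/n=2K^{-2}<1$. In that realization every
indicator vanishes and every stated bound holds.
\end{proof}

\subsection{Old recommendations persist}

Fix the chain of Lemma~\ref{lem:chain} and define
\[
t_{j,k}=\Prob_{x_k,y_0}(a_2=f_j)\qquad(1\le j\le k\le K).
\]

\begin{lemma}[Persistence]
\label{lem:persist}
For $1\le j\le k\le K$,
\[
t_{j,k}\ge\frac{s}{1+s}\,t_{j,j}-O\bigl((k-j+1)q^{-4}\bigr).
\]
\end{lemma}

\begin{proof}
Fix $j$. Abbreviate $\Prob_{x_k,y_j}$ to $\Prob_k$, and likewise for
expectations. For $k\ge j-1$, put
\[
v_k=\Prob_k(a_1\ne f_k,\ a_2\ne h),\qquad c_k=\Prob_k(a_1=a_2=f_k).
\]
Consider the payoff
\[
W_k(a,a')=\rho_{f_k}(a,a')+\tfrac1s\rho_h(a,a')-1=
\begin{cases}
-\gamma\,\1\{a'=f_k\}, & a=f_k,\\
\frac\gamma s\,\1\{a'\ne h\}, & a=h,\\
-1, & \text{otherwise.}
\end{cases}
\]
For $k\ge j$ we have $\Psi_\mu(x_k,y_j;f_k)+\frac1s\Psi_\mu(x_k,y_j;h)\ge0$.
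Searcher~1's terms have weight $q^8$, and all other terms are $O(q^4)$.
Therefore
\begin{equation}
\E_k\,W_k(a_1,a_2)\ge\E_{k-1}\,W_k(\tau_ka_1,a_2)-O(q^{-4}).
\label{eq:step}
\end{equation}
The left side is at most $\frac\gamma sv_k-\gamma c_k$.

For the right side, we discard two events under $\Prob_{k-1}$. The event
$a_1\in R_k\setminus\{f_{k-1}\}$ has probability $O(q^{-4})$ by
Lemma~\ref{lem:chain}(c). The event $a_2=f_k$ has probability $O(q^{-4})$ by
Lemma~\ref{lem:transport} and Lemma~\ref{lem:chain}(b), because
$\sigma_ja_2=f_k$ implies $a_2=f_k$. Outside these events there are two cases.
If $a_1=f_{k-1}$, then $W_k(\tau_ka_1,a_2)=0$. If $a_1\ne f_{k-1}$, then
$\tau_ka_1=h$ and $W_k(\tau_ka_1,a_2)=\frac\gamma s\1\{a_2\ne h\}$. The
expectation on the right of \eqref{eq:step} is thus
$\frac\gamma sv_{k-1}+O(q^{-4})$, and
\begin{equation}
v_k-s\,c_k\ge v_{k-1}-O(q^{-4})\qquad(j\le k\le K).
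\label{eq:monotone}
\end{equation}

At $k=j$ this gives $c_j\le v_j/s+O(q^{-4})$. By Lemma~\ref{lem:transport},
\[
t_{j,j}\le\Prob_j(a_2=f_j)+O(q^{-4})\le v_j+c_j+O(q^{-4})
\le\frac{1+s}{s}\,v_j+O(q^{-4}).
\]
Iterating \eqref{eq:monotone} gives $v_k\ge v_j-O((k-j)q^{-4})$. Finally,
Lemma~\ref{lem:transport} gives
$v_k\le\Prob_k(a_2\ne h)=t_{j,k}+O(q^{-4})$. These three bounds prove the lemma.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
\emph{Step 1: searcher 2 rarely receives the pooled answer.} Partition
$\{1,\ldots,K\}$ into intervals of length $q^2$. Let $I$ be one of them, with
last element $k$. The boxes $f_j$ are distinct, so $\sum_{j\in I}t_{j,k}\le1$.
By Lemma~\ref{lem:persist},
\[
\sum_{j\in I}t_{j,j}\le\frac{1+s}{s}+O(q^2\cdot q^2\cdot q^{-4})=O(1).
\]
Summing over the intervals yields
\begin{equation}
\frac1K\sum_{k=1}^Kt_{k,k}=O(q^{-2}).
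\label{eq:two}
\end{equation}

\emph{Step 2: searcher 1 rarely receives it.} Let
$\alpha_k=\Prob_{x_k,y_0}(a_1=f_k)$ for $0\le k\le K$. The clue $y_0$ is a
single constant step of weight $q$, with parent $\varnothing$.
Lemma~\ref{lem:constant} and Lemma~\ref{lem:chain}(a) give
\begin{equation}
\alpha_k=O(1/q)\qquad(1\le k\le K).
\label{eq:one}
\end{equation}

\emph{Step 3: the scores telescope.} Consider the admissible triple
$(x_k,y_0;f_k)$, where $k\ge1$. Its coverage term is at most
$\alpha_k+t_{k,k}$. Deviation rewards are nonnegative, so
$\Delta_2\le q(s/\gamma+1/s)\,t_{k,k}$. Since $\tau_k(f_{k-1})=f_k$,
Lemma~\ref{lem:chain}(b) gives
\[
\E_{x_{k-1},y_0}\,\rho_{f_k}(\tau_ka_1,a_2)\ge\alpha_{k-1}-2K^{-2}.
\]
The last step of $x_k$ has weight $q^8=K$. Hence
\[
\eta\le\Psi_\mu(x_k,y_0;f_k)
\le\alpha_k+O(q)\,t_{k,k}+K(\alpha_k-\alpha_{k-1})+\frac2K .
\]
Average over $k=1,\ldots,K$ and use \eqref{eq:two} and \eqref{eq:one}:
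\[
\eta\le O(1/q)+O(q\cdot q^{-2})+\alpha_K-\alpha_0+\frac2K\le O(1/q).
\qedhere
\]
\end{proof}

\section{Status of claims}

Every numbered result is proved analytically above, and none relies on
computation. The proofs use the minimax theorem and the existence of equilibria
in finite games. The revelation principle is used only to interpret $G^*$. The
pooled-evidence guarantees and the value $0.8594$ are quoted from
\citet{Nakajima2026a}.

\begin{thebibliography}{99}

\bibitem[Azar et~al.(2016)]{AzarEtAl2016}
P.~Azar, S.~Goldwasser, and S.~Park. How to incentivize data-driven
collaboration among competing parties. arXiv:1601.02298, 2016.

\bibitem[Bavly et~al.(2022)]{BavlyEtAl2022}
G.~Bavly, Y.~Heller, and A.~Schreiber. Social welfare in search games with
asymmetric information. \emph{Journal of Economic Theory}, 2022.
arXiv:2006.14860.

\bibitem[Br\^anzei et~al.(2018)]{BranzeiEtAl2018}
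S.~Br\^anzei, C.~Orlandi, and G.~Yang. Sharing information with competitors.
arXiv:1809.10637, 2018.

\bibitem[Chen et~al.(2015)]{ChenEtAl2015}
Y.~Chen, K.~Nissim, and B.~Waggoner. Fair information sharing for treasure
hunting. In \emph{Proceedings of AAAI}, pages 851--857, 2015.

\bibitem[Collet and Korman(2018)]{ColletKorman2018}
S.~Collet and A.~Korman. Intense competition can drive selfish explorers to
optimize coverage. In \emph{Proceedings of SPAA}, 2018.

\bibitem[Dai and Merotto(2026)]{DaiMerotto2026}
Y.~Dai and A.~Merotto. When is mediated communication possible?
arXiv:2611.10300, 2026.

\bibitem[Forges(1986)]{Forges1986}
F.~Forges. An approach to communication equilibria. \emph{Econometrica}, 54,
1986.

\bibitem[Fujii(2025)]{Fujii2025}
K.~Fujii. The power of mediators: Price of anarchy and stability in Bayesian
games with submodular social welfare. In \emph{Proceedings of EC}, 2025.

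\bibitem[Gairing(2009)]{Gairing2009}
M.~Gairing. Covering games: Approximation through non-cooperation. In
\emph{Proceedings of WINE}, 2009.

\bibitem[Gradwohl and Tennenholtz(2020)]{GradwohlTennenholtz2020}
R.~Gradwohl and M.~Tennenholtz. Coopetition against an Amazon.
arXiv:2005.10038, 2020.

\bibitem[Hart and Schmeidler(1989)]{HartSchmeidler1989}
S.~Hart and D.~Schmeidler. Existence of correlated equilibria.
\emph{Mathematics of Operations Research}, 14, 1989.

\bibitem[Myerson(1982)]{Myerson1982}
R.~B. Myerson. Optimal coordination mechanisms in generalized principal--agent
problems. \emph{Journal of Mathematical Economics}, 10, 1982.

\bibitem[Myerson(1997)]{Myerson1997}
R.~B. Myerson. Dual reduction and elementary games. \emph{Games and Economic
Behavior}, 21, 1997.

\bibitem[Nakajima(2026a)]{Nakajima2026a}
Y.~Nakajima. The Shared Discovery Paradox: How a one-answer rule turns better
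information into worse search. arXiv:2607.18045, 2026.

\bibitem[Nakajima(2026b)]{Nakajima2026b}
Y.~Nakajima. When does information sharing improve decentralized discovery?
Aggregation, independent rescue, and equilibrium selection. arXiv:2609.01814,
2026.

\bibitem[Nau and McCardle(1990)]{NauMcCardle1990}
R.~F. Nau and K.~F. McCardle. Coherent behavior in noncooperative games.
\emph{Journal of Economic Theory}, 50, 1990.

\bibitem[Shoham and Tennenholtz(2005)]{ShohamTennenholtz2005}
Y.~Shoham and M.~Tennenholtz. Non-cooperative computation: Boolean functions
with correctness and exclusivity. \emph{Theoretical Computer Science}, 343,
2005.

\end{thebibliography}

\end{document}
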